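# A short convergence proof for bounded sequences of the alternating structure-adapted Bregman proximal gradient algorithm under the Kurdyka–Łojasiewicz property

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the alternating structure-adapted Bregman proximal (ASABP) gradient descent algorithm of Gao, Cai, Wang and Han. Their main theorem states that, for a Kurdyka–Łojasiewicz (KL) objective, every bounded ASABP sequence has finite length and converges to a critical point. It assumes relative smoothness, strongly convex kernels whose gradients are Lipschitz on bounded sets, a biconvex coupling with a Lipschitz condition on one partial gradient, and step sizes bounded away from zero. We give a short, self-contained proof of this theorem. One inequality between function values yields descent, convergence of the values and criticality. It also bounds each step by a multiple of the distance to the next sublevel set, and the KL property makes these distances telescope. No subgradient is estimated at any iterate, and several of the original hypotheses are not needed. An example shows that the theorem fails if the kernel gradients are Lipschitz only on compact subsets of their open domains.

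**Keywords** Proximal gradient descent · Bregman distance · Kurdyka–Łojasiewicz property · Sublevel set · Nonconvex nonsmooth optimization

**Mathematics Subject Classification** 90C26 · 65K05 · 49J52

## 1 Introduction

We study the two-block problem

$$
\min_{x\in\bar X,\;y\in\bar Y}\ \Phi(x,y)=F(x)+G(y)+H(x,y). \tag{1}
$$

Here $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are nonempty, open and convex, and $F,G,H$ are proper and lower semicontinuous. The functions $F$ and $G$ are smooth but possibly nonconvex, while $H$ is biconvex but possibly nonsmooth.

The PALM algorithm of Bolte et al. [7] treats such objectives by linearizing a smooth coupling term. Nikolova and Tan [15] instead kept $H$ and linearized $F$ and $G$. Gao et al. [12] combined the latter scheme with the relative smoothness of [3, 8] to obtain the ASABP algorithm. Their main result [12, Theorem 3.11] gives finite length and convergence to a critical point for bounded sequences $z^k=(x^k,y^k)$, under the KL property and the assumptions recalled in Sect. 3.

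Their proof follows the usual pattern [1, 7, 8], which has five parts:

1. A sufficient decrease inequality.
2. A bound on a subgradient at $z^{k+1}$ in terms of $\|z^{k+1}-z^k\|$.
3. Convergence of the function values to the value at a cluster point.
4. A KL recursion linking two consecutive step lengths, with finite termination treated separately.
5. Criticality of the limit.

For ASABP, the second part needs the optimality conditions of both subproblems and a passage from partial to full subdifferentials. It also needs Lipschitz continuity of $\nabla F$ and $\nabla G$, which must be deduced from relative smoothness.

The most condensed form of this pattern that we know is due to Lewis and Tian [13, Theorems 5.4 and 6.5]. They use slopes in place of subgradients, but still require the bound in the second part, a continuity hypothesis and the two-step recursion. The recent frameworks [10, 17] also retain a version of that bound.

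In this paper, we replace the first, second, third and fifth parts by a single local inequality,

$$
\Phi(z^{k+1})+a\|z-z^{k+1}\|^2\le \Phi(z)+b\|z-z^k\|^2, \tag{2}
$$

where $a,b>0$ and $z$ is a free test point. Its proof is the usual proof of sufficient decrease, carried out at a general test point, together with one use of the mean value theorem. We apply it in three ways:

- The choice $z=z^k$ gives descent.
- Passing to the limit gives convergence of the values and criticality.
- A point $z$ with $\Phi(z)\le\Phi(z^{k+1})$ gives $\|z^{k+1}-z^k\|\le(1+\sqrt{b/a})\|z-z^k\|$.

The KL property supplies a point of the last kind close to $z^k$. The fourth part then becomes a one-step telescoping sum with no case distinction.

The closest earlier work is that of Bolte et al. [5]. Building on Azé and Corvellec [2], they characterized the KL inequality by distances between sublevel sets [5, Corollary 4]. They applied this to the exact proximal point method, whose steps are projections onto sublevel sets [5, Sect. 3.4]. That idea is theirs, and Lemma 2.4 below is a local version of their estimate, proved here by one minimization.

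Inequalities like (2) are classical for one block [4, 9], and viewing a linearized step as an exact Bregman proximal step appears in [18]. Related comparisons of function values are used with error bounds in [11, 19]. The induction that keeps the iterates near a cluster point is standard [1]. Our contribution is to establish (2) for a full alternating sweep and to show that, together with the sublevel estimate, it gives the whole theorem.

Section 2 contains the definitions and the sublevel estimate. Section 3 proves (2) and the theorem. Section 4, which the proof does not use, gives an example concerning the Lipschitz hypothesis. Section 5 concludes.

## 2 Preliminaries

We write $\mathbb B(z,r)$ for the closed Euclidean ball with center $z$ and radius $r$, and we set $\operatorname{dist}(0,\emptyset)=+\infty$.

### 2.1 Subdifferentials

The symbol $\partial f$ denotes the limiting subdifferential. We need only two basic rules [16, Exercise 8.8 and Theorem 10.1]. Let $f(p)$ be finite and let $q$ be $C^1$ near $p$. Then $\partial(f+q)(p)=\partial f(p)+\nabla q(p)$. If $p$ is a local minimizer of $f+q$, then $-\nabla q(p)\in\partial f(p)$ (Fermat's rule).

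### 2.2 Generalized Bregman functions and relative smoothness

For $f$ differentiable at $v$, put $D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$.

**Definition 2.1** [12] Let $\Omega$ be nonempty, open and convex. The class $\mathcal G(\Omega)$ of generalized Bregman functions, or kernels, consists of the proper lower semicontinuous convex functions $h$ such that:

(i) $\operatorname{dom}h\subset\bar\Omega$ and $\operatorname{dom}\partial h=\operatorname{int}\operatorname{dom}h=\Omega$;

(ii) $h$ is differentiable and strictly convex on $\Omega$;

(iii) $\langle\nabla h(v^j),u-v^j\rangle\to-\infty$ whenever $u,v^j\in\Omega$ and $v^j$ tends to a boundary point of $\Omega$.

**Definition 2.2** [8, 12] Let $h\in\mathcal G(\Omega)$, and let $f$ be $C^1$ on $\bar\Omega$. The pair $(f,h)$ is generalized $L$-smooth adaptable (GL-smad) with constant $L>0$ if $Lh+f$ and $Lh-f$ are convex on $\Omega$.

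The gradient inequalities for these two convex functions say that

$$
|D_f(u,v)|\le L\,D_h(u,v)\qquad(u,v\in\Omega). \tag{3}
$$

We also use two elementary facts. If $\nabla h$ is $\ell$-Lipschitz on a convex set, then $D_h(u,v)\le\frac\ell2\|u-v\|^2$ on that set. If $v$ minimizes a $\mu$-strongly convex function $g$ over a convex set, then $g(v)+\frac\mu2\|u-v\|^2\le g(u)$ on that set.

### 2.3 Kurdyka–Łojasiewicz property

**Definition 2.3** [1] A proper lower semicontinuous function $f$ has the KL property at $\bar z\in\operatorname{dom}\partial f$ if there are a neighborhood $U$ of $\bar z$, a number $\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$ with the following properties. First, $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$. Second,

$$
\varphi'\big(f(p)-f(\bar z)\big)\operatorname{dist}(0,\partial f(p))\ge1
\quad\text{whenever }p\in U,\ \ 0<f(p)-f(\bar z)<\eta. \tag{4}
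$$

A KL function is one with this property at every point of $\operatorname{dom}\partial f$.

After halving $\eta$ and continuing $\varphi$ along its tangent line, we may assume that $\varphi$ is concave and strictly increasing on $[0,+\infty)$. We set $\varphi(+\infty)=+\infty$.

**Lemma 2.4** *Let $f$ have the KL property at $\bar z$, with $f(\bar z)=0$. Let $0\le t\le f(z)<\eta$ and $\rho=2\big(\varphi(f(z))-\varphi(t)\big)$. If $\mathbb B(z,\rho)\subset U$, then $f(u)\le t$ for some $u\in\mathbb B(z,\rho)$.*

**Proof** Suppose that $f>t$ on the ball. Then $f(z)>t$, so $\rho>0$. Let $p$ minimize the lower semicontinuous function $\varphi\circ f+\frac1{2\rho}\|\cdot-z\|^2$ over the ball. Comparison with $z$ gives

$$
\varphi(f(p))+\frac{\|p-z\|^2}{2\rho}\le\varphi(f(z))=\varphi(t)+\frac\rho2 .
$$

Hence $t<f(p)\le f(z)$ and $\|p-z\|<\rho$.

Put $\lambda=\varphi'(f(p))$. By concavity, $\varphi\circ f-\varphi(f(p))\le\lambda(f-f(p))$ on the ball, so $p$ also minimizes $\lambda f+\frac1{2\rho}\|\cdot-z\|^2$ there. Since $p$ is an interior point, Fermat's rule gives $\lambda\operatorname{dist}(0,\partial f(p))\le\|p-z\|/\rho<1$. This contradicts (4). □

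## 3 Algorithm and convergence

The standing hypotheses are the following.

**Assumption 3.1**

(i) The kernels $h\in\mathcal G(X)$ and $\psi\in\mathcal G(Y)$ are strongly convex with moduli $\mu_h$ and $\mu_\psi$. The pairs $(F,h)$ and $(G,\psi)$ are GL-smad with constants $L_h$ and $L_\psi$.

(ii) The gradients $\nabla h$ and $\nabla\psi$ are Lipschitz on compact subsets of $X$ and $Y$, respectively.

(iii) The function $H$ is biconvex, and $H(x,y)=Q(x,y)+w(x)$ with $Q,w$ taking values in $\mathbb R\cup\{+\infty\}$. For every $y$ in $\mathcal D=\{y:H(\cdot,y)\not\equiv+\infty\}$, the function $Q(\cdot,y)$ is finite and differentiable on $\mathbb R^n$. For every bounded set $\mathcal B_x\times\mathcal B_y\subset\operatorname{dom}H$ there is $\xi>0$ such that

$$
\|\nabla_xQ(x,y)-\nabla_xQ(x,y')\|\le\xi\|y-y'\|\qquad(x\in\mathcal B_x,\ y,y'\in\mathcal B_y).
$$

By (iii), $\operatorname{dom}H=\operatorname{dom}w\times\mathcal D$. The set $\operatorname{dom}w$ is convex, because it is the domain of the convex function $H(\cdot,y)$ for $y\in\mathcal D$.

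### 3.1 The ASABP algorithm

**Algorithm 1 (ASABP)** Choose $z^0=(x^0,y^0)\in X\times Y$, a number $\gamma>0$, and step sizes $\gamma\le\tau_k<1/L_h$ and $\gamma\le\sigma_k<1/L_\psi$. For $k=0,1,\dots$, compute

$$
x^{k+1}\in\arg\min_{x\in\bar X}\Big\{H(x,y^k)+\langle\nabla F(x^k),x-x^k\rangle+\frac1{\tau_k}D_h(x,x^k)\Big\}, \tag{5}
$$

$$
y^{k+1}\in\arg\min_{y\in\bar Y}\Big\{H(x^{k+1},y)+\langle\nabla G(y^k),y-y^k\rangle+\frac1{\sigma_k}D_\psi(y,y^k)\Big\}. \tag{6}
$$

As usual, a sequence generated by ASABP lies in $X\times Y$, where the Bregman distances are defined, and the minimal values in (5) and (6) are finite. The positive lower bound on the step sizes is also required in [12], where the lower bounds appear as denominators in Sect. 3.2 and Proposition 3.10.

### 3.2 The comparison inequality

**Lemma 3.1** *Let Assumption 3.1 hold, and let $\{z^k\}$ be a bounded sequence generated by ASABP. For every compact convex set $B\subset X\times Y$ there are $a,b>0$ such that (2) holds whenever $z,z^k\in B$.*

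**Proof** We may assume that $z=(x,y)\in\operatorname{dom}H$. Since $(x^{k+1},y^k)\in\operatorname{dom}H$ and this domain is a product, all values of $H$ below are finite. Let $\ell$ be a Lipschitz constant for $\nabla h$ and $\nabla\psi$ on the two projections of $B$. Put $M=\ell/\gamma$ and $\mu=\min\{\mu_hL_h,\mu_\psi L_\psi\}$.

The objective in (5) is $\mu$-strongly convex. Up to an additive constant, it equals $F+H(\cdot,y^k)+e$ on $X$, where

$$
e=\frac1{\tau_k}D_h(\cdot,x^k)-D_F(\cdot,x^k).
$$

By (3), $0\le e\le\frac2{\tau_k}D_h(\cdot,x^k)$. In particular, $e(x^{k+1})\ge0$ and $e(x)\le M\|x-x^k\|^2$. Strong convexity therefore gives the first inequality below, and the same argument for (6) gives the second:

$$
\begin{aligned}
F(x^{k+1})+H(x^{k+1},y^k)+\tfrac\mu2\|x-x^{k+1}\|^2&\le F(x)+H(x,y^k)+M\|x-x^k\|^2,\\
G(y^{k+1})+H(x^{k+1},y^{k+1})+\tfrac\mu2\|y-y^{k+1}\|^2&\le G(y)+H(x^{k+1},y)+M\|y-y^k\|^2.
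\end{aligned}
$$

Their sum is

$$
\Phi(z^{k+1})+\tfrac\mu2\|z-z^{k+1}\|^2\le\Phi(z)+M\|z-z^k\|^2+R, \tag{7}
$$

where

$$
R=\big[H(x,y^k)-H(x,y)\big]-\big[H(x^{k+1},y^k)-H(x^{k+1},y)\big].
$$

The function $w$ cancels in each bracket, so $R$ is the increment of $Q(\cdot,y^k)-Q(\cdot,y)$ from $x^{k+1}$ to $x$. Take $\xi$ from Assumption 3.1 (iii) for the intersection of $\operatorname{dom}H$ with a box containing $B$ and all the iterates. This intersection is a bounded product whose first factor is convex. By the mean value theorem,

$$
R\le\xi\|x-x^{k+1}\|\,\|y-y^k\|\le\frac\mu4\|z-z^{k+1}\|^2+\frac{\xi^2}\mu\|z-z^k\|^2 .
$$

Thus (7) gives (2) with $a=\mu/4$ and $b=M+\xi^2/\mu$. □

### 3.3 Global convergence of ASABP

The theorem of [12] assumes the following stronger form of Assumption 3.1 (ii).

**Assumption 3.2** The gradients $\nabla h$ and $\nabla\psi$ are Lipschitz on bounded subsets of $X$ and $Y$, respectively.

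**Theorem 3.2** *Let Assumptions 3.1 and 3.2 hold, and let $\Phi$ be a KL function. Every bounded sequence $\{z^k\}$ generated by ASABP satisfies*

$$
\sum_{k=0}^{\infty}\|z^{k+1}-z^k\|<+\infty
$$

*and converges to a critical point $z^*=(x^*,y^*)$ of problem (1). That is, with $N$ denoting the normal cone,*

$$
0\in\partial H(z^*)+\big(\nabla F(x^*),\nabla G(y^*)\big)+N_{\bar X\times\bar Y}(z^*). \tag{8}
$$

**Proof** Choose a convergent subsequence $z^{k_j}\to z^*$. By Assumption 3.2, the sequences $\nabla h(x^k)$ and $\nabla\psi(y^k)$ are bounded, so Definition 2.1 (iii) forces $z^*\in X\times Y$.

*Criticality.* Lemma 3.1 with $B=\{z^k\}$ shows that $\Phi(z^k)$ is nonincreasing. Denote its limit by $\Phi^*<+\infty$. Now fix a closed ball $B\subset X\times Y$ of positive radius centered at $z^*$, with constants $a,b$ from Lemma 3.1. Lower semicontinuity and the limit of (2) along $k_j$ give

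$$
\Phi(z^*)\le\Phi^*\le\Phi(z)+b\|z-z^*\|^2\qquad(z\in B).
$$

Taking $z=z^*$ shows that $\Phi^*=\Phi(z^*)$. The same inequality says that $z^*$ is a local minimizer of $\Phi+b\|\cdot-z^*\|^2$. Hence $0\in\partial\Phi(z^*)$, which implies (8). In particular, $\Phi$ has the KL property at $z^*$, with some $U,\eta,\varphi$.

*Finite length.* Subtract a constant so that $\Phi(z^*)=0$, and choose $\varepsilon>0$ with $\mathbb B(z^*,\varepsilon)\subset B\cap U$. Put

$$
\varphi_k=\varphi(\Phi(z^k)),\qquad C=2\big(1+\sqrt{b/a}\big),\qquad E_k=\|z^k-z^*\|+C\varphi_k .
$$

Since $E_{k_j}\to0$, there is an index $l$ with $E_l<\varepsilon$ and $\Phi(z^l)<\eta$.

Suppose that $k\ge l$ and $E_k<\varepsilon$. Then the ball with center $z^k$ and radius $2(\varphi_k-\varphi_{k+1})$ lies in $\mathbb B(z^*,\varepsilon)$. By Lemma 2.4, it contains a point $u$ with $\Phi(u)\le\Phi(z^{k+1})$. Inequality (2) with $z=u$ gives $\|u-z^{k+1}\|\le\sqrt{b/a}\,\|u-z^k\|$, and therefore

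$$
\|z^{k+1}-z^k\|\le C(\varphi_k-\varphi_{k+1}). \tag{9}
$$

Consequently $E_{k+1}\le E_k<\varepsilon$. By induction, (9) holds for all $k\ge l$. Summing it gives finite length, so the sequence converges, and its limit is the cluster point $z^*$. □

**Remark 3.3**

(i) Theorem 3.2 contains [12, Theorem 3.11]. Our hypotheses are taken from Assumptions 3.1 (ii), (iv), 3.2 (iv) and 3.3 there. We did not use their Assumptions 3.1 (i), (iii) and 3.2 (i), (ii). These concern coercivity, convergence in Bregman distance, partial subdifferentials and closedness of $\operatorname{dom}H$. Nor did we use the continuity of $Q$ or the smoothness of $w$.

(ii) Assumption 3.2 is used only to place one cluster point in $X\times Y$. The same proof therefore works with Assumption 3.2 replaced by the existence of such a cluster point. This variant matters for proper subsets $X$ and $Y$. Indeed, by Definition 2.1 (iii), a kernel gradient is unbounded near each boundary point, so Assumption 3.2 itself forces $X=\mathbb R^n$ and $Y=\mathbb R^m$.

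## 4 An example

In view of Remark 3.3 (ii), one might try to read "bounded subsets" in [12, Assumption 3.3 (ii)] as "compact subsets of $X$ and $Y$". The theorem is false under that reading. Nonconvergent Bregman iterations are already known from Bolte and Pauwels [6], and Li and Wei [14] give an example for policy mirror descent. The following example is tailored to the present hypotheses.

**Example 1** Let $X=(0,+\infty)\times\mathbb R$ and $Y=\mathbb R$. Write $x=(s,t)$ and $\theta=t+\log s$, and define

$$
F(x)=\tfrac12(s+1)^2,\qquad G(y)=\psi(y)=\tfrac12y^2,\qquad H(x,y)=\max\{|t|-1,0\}^2,
$$

$$
h(x)=s^2+2t^2-3\log s+\sin\theta\ \text{ on }X,\qquad h=+\infty\ \text{ elsewhere}.
$$

The objective $\Phi$ is $C^1$, coercive and semialgebraic, hence a KL function [7]. The second derivative of $h$ in the direction $(s\alpha,\beta)$ is

$$
2s^2\alpha^2+(3-\cos\theta)\alpha^2+4\beta^2-(\alpha+\beta)^2\sin\theta\ \ge\ 2(s^2\alpha^2+\beta^2).
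$$

Thus $h$ is smooth and $2$-strongly convex on $X$. It tends to $+\infty$ at the boundary, so $h\in\mathcal G(X)$. Assumption 3.1 holds with $L_h=L_\psi=1$ and $Q=0$. The additional hypotheses listed in Remark 3.3 (i) also hold.

Take $\tau_k=\sigma_k=\frac12$, $y^0=0$ and $x^0=(e^{\pi/2},0)$. Then $y^k=0$ for all $k$. The map $\nabla h$ is onto $\mathbb R^2$, because $h-\langle v,\cdot\rangle$ attains its minimum in $X$ for every $v$. We can therefore define $x^k=(s_k,t_k)$ by

$$
\nabla h(x^{k+1})=\nabla h(x^k)-\tfrac12(s_k+1,\,0).
$$

The second component of $\nabla h$ is $4t+\cos\theta$. It vanishes at $x^0$, hence at every $x^k$, so

$$
\cos\theta_k=-4t_k. \tag{10}
$$

In particular, $|t_k|\le\frac14$ and $H$ vanishes near each $(x^k,0)$. Thus $x^{k+1}$ is a stationary point of the convex problem (5), and this is the ASABP sequence.

The first component $p_k$ of $\nabla h(x^k)$ satisfies

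$$
p_k=2s_k-\frac{3+4t_k}{s_k}\ge-\frac4{s_k},\qquad p_{k+1}=p_k-\frac{s_k+1}2 .
$$

It follows that $p_k\to-\infty$, $s_k\to0$ and $p_{k+1}/p_k\to1$. In particular, the sequence is bounded.

Suppose that $t_k\to t^*$. Then $s_kp_k\to-(3+4t^*)\ne0$, so $s_{k+1}/s_k\to1$. Hence $\theta_k\to-\infty$ while $\theta_{k+1}-\theta_k\to0$. Both $1$ and $-1$ are then cluster values of $\cos\theta_k$, which contradicts (10). The sequence therefore does not converge.

For convergence results that allow boundary limits, with separable kernels and a scaled KL property, see [10].

## 5 Conclusions

We have reproved the main theorem of [12] on bounded ASABP sequences, for KL objectives under Assumptions 3.1 and 3.2 and with step sizes bounded away from zero. The proof consists of the comparison inequality (2), one minimization over a ball, and a telescoping sum. Assumption 3.2 may be replaced by the existence of a cluster point in $X\times Y$, but Example 1 shows that it cannot simply be omitted.

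## References

1. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods. *Math. Program.* **137**, 91–129 (2013)
2. Azé, D., Corvellec, J.-N.: Characterizations of error bounds for lower semicontinuous functions on metric spaces. *ESAIM Control Optim. Calc. Var.* **10**, 409–425 (2004)
3. Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* **42**, 330–348 (2017)
4. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2**, 183–202 (2009)
5. Bolte, J., Daniilidis, A., Ley, O., Mazet, L.: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.* **362**, 3319–3363 (2010). Numbering as in arXiv:0802.0826
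6. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. *Math. Program.* **195**, 553–603 (2022)
7. Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* **146**, 459–494 (2014)
8. Bolte, J., Sabach, S., Teboulle, M., Vaisbourd, Y.: First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM J. Optim.* **28**, 2131–2151 (2018)
9. Chen, G., Teboulle, M.: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* **3**, 538–543 (1993)
10. Chen, H., Fan, J., So, A.M.-C.: A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536 (2026)
11. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. *Math. Program.* **185**, 357–383 (2021)
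12. Gao, X., Cai, X., Wang, X., Han, D.: An alternating structure-adapted Bregman proximal gradient descent algorithm for constrained nonconvex nonsmooth optimization problems and its inertial variant. *J. Global Optim.* **87**, 277–300 (2023)
13. Lewis, A.S., Tian, T.: The complexity of first-order optimization methods from a metric perspective. arXiv:2305.03208 (2023)
14. Li, W., Wei, K.: Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853 (2026)
15. Nikolova, M., Tan, P.: Alternating structure-adapted proximal gradient descent for nonconvex nonsmooth block-regularized problems. *SIAM J. Optim.* **29**, 2053–2078 (2019)
16. Rockafellar, R.T., Wets, R.J.-B.: *Variational Analysis*. Springer (2009)
17. Xu, J., Li, G., Pong, T.K.: Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263 (2026)
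18. Zhou, Y., Liang, Y., Shen, L.: A simple convergence analysis of Bregman proximal gradient algorithm. arXiv:1503.05601 (2015)
19. Zhu, D., Deng, S., Li, M., Zhao, L.: Level-set subdifferential error bounds and linear convergence of variable Bregman proximal gradient method. arXiv:2008.13627 (2020)
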